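# The exact information for variable selection in marginal longitudinal models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized estimating equations; Longitudinal data; Variable selection; Phase transition; Working correlation

**Abstract.** We determine how much one subject contributes to variable selection when a longitudinal generalized linear model specifies only the marginal means and a bound on the marginal variances. The within-subject dependence is arbitrary and may involve all covariates. We assume a fixed number of visits, Gaussian covariates with known separable covariance, bounded third moments, a smooth link such as the identity or logit, and a given limiting variance of the linear predictor. The contribution is the value $\mathcal I$ of a game between the weights of a generalized estimating equation and the joint law of the responses. For every family of $\exp\{o(n/\log n)\}$ coefficient vectors, uniformly consistent recovery from $n$ subjects has the same threshold as in a Gaussian shift experiment with information $n\mathcal I$. For $p$ mutually independent covariates, at most $s$ of them active, and $s\log p=o(n/\log n)$, the critical coefficient size is $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{n\mathcal I}$. Above it a smooth-threshold rule succeeds. Below it every procedure fails in the worst case. For real responses and fully exogenous covariates we find the minimax working correlation, which does not involve the correlation of the responses.

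## 1. Introduction

A marginal model for longitudinal data describes each response separately and leaves their joint law open. The generalized estimating equations (GEE) of Liang and Zeger (1986) fit such a model by means of a working correlation, which need not be correct.

Let $Y_i=(y_{i1},\ldots,y_{im})^T$ be the responses of subject $i$, and let $X_i=(x_{i1},\ldots,x_{im})^T$ be the $m\times p$ matrix of covariates. Li et al. (2013) studied variable selection under the mean model

$$E(y_{it}\mid x_{it})=g(x_{it}^T\beta),\qquad i=1,\ldots,n,\quad t=1,\ldots,m. \tag{1.1}$$

This model allows covariates to react to earlier outcomes, in which case a nondiagonal working correlation can bias the GEE (Pepe and Anderson, 1994). It is therefore common to condition on all of $X_i$, or on an intermediate set of visits (Lai and Small, 2007). We treat all these versions.

Fu (2003) and Wang et al. (2012) selected variables by penalizing the GEE. Li et al. (2013) used the smooth-threshold equations of Ueki (2009) instead. They proved the oracle property for fixed $p$, reported little sensitivity to the working structure in simulations, and left $p>n$ open. High-dimensional rates and tests for clustered data were obtained by Belloni et al. (2016), Fang et al. (2020) and Xia and Shojaie (2022). These results do not say which working correlation is best for selection, or whether a method outside the GEE family could do better. With a fixed number of visits, both questions concern constants, so they require an exact threshold.

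Exact thresholds are known in Gaussian sequence and regression models; see Ji and Jin (2012), Butucea et al. (2018) and Ndaoud and Tsybakov (2020). Gao and Stoev (2020) allowed dependent errors in the sequence model. These are the closest results known to us. A marginal model has no specified likelihood, and its dependence structure may be any function of the $mp$ covariate values.

In this paper we find the exact threshold for marginal models under conditions (C1) and (C2) below, which require Gaussian covariates and a regular link. First, we identify a number $\mathcal I$ such that, for recovering a member of a finite family of coefficient vectors, $n$ subjects are worth a Gaussian observation with information $n\mathcal I$. The same number serves for every family of size $\exp\{o(n/\log n)\}$ with a given limiting signal variance, and for every covariance among the $p$ covariates. Second, for mutually independent covariates, we show that a smooth-threshold GEE rule reaches the limit that applies to all procedures. It needs only third moments, although $p$ may be almost exponential in $n$. Third, we compute $\mathcal I$ and the optimal weights in the main cases.

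The definition of $\mathcal I$ combines the optimal instruments of Chamberlain (1987) with the least favorable distributions of Huber (1964). It differs from the worst-case information about a single coefficient. Dependence can be aligned with any one covariate, but not with many at once. We make this precise using the transportation inequality of Talagrand (1996).

Section 2 defines the model, the information and the selection rule. Section 3 states the theorems. Section 4 discusses implementation, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Methodology

The number of visits $m$ is fixed, while $p$ may depend on $n$. Subjects are independent and identically distributed, and we often omit the index $i$. The link $g$ acts coordinatewise. The variance function $\nu$ is written in terms of the linear predictor and includes the scale parameter. For a positive definite matrix $M$, put $\|z\|_M^2=z^TMz$.

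**(C1)** $X$ is centered Gaussian with $\operatorname{Cov}(x_t,x_l)=\Gamma_{tl}\Sigma$. Here $\Gamma$ is a fixed positive definite correlation matrix and $\Sigma$ is any positive definite $p\times p$ matrix. Both are known.

**(C2)** The known functions $g$ and $\nu$ satisfy, for some $K\ge1$,

$$g'>0,\qquad 0<\nu\le K,\qquad |g'|+|g''|+|g'''|\le K\nu,$$

and $\log\nu$ is $K$-Lipschitz.

Condition (C2) covers the linear model with constant $\nu$, and the logistic model with $\nu=g(1-g)$.

An *exogeneity pattern* is a collection of sets $\mathcal E_t\subset\{1,\ldots,m\}$ with $t\in\mathcal E_t$. It is *concurrent* if $\mathcal E_t=\{t\}$, as in (1.1), *sequential* if $\mathcal E_t=\{1,\ldots,t\}$, and *full* if $\mathcal E_t=\{1,\ldots,m\}$. Let $\mathcal F_t$ be generated by $x_l$, $l\in\mathcal E_t$. The model $\mathcal P(\beta)$ consists of all laws of $(X,Y)$ that satisfy (C1) and, with $\epsilon=Y-g(X\beta)$,

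$$E(\epsilon_t\mid\mathcal F_t)=0,\qquad E(\epsilon_t^2\mid\mathcal F_t)\le\nu(x_t^T\beta),\qquad E\|\epsilon\|^3\le K_1. \tag{2.1}$$

The constant $K_1\ge3(mK)^{3/2}$ is fixed, and is large enough to admit conditionally Gaussian errors. For *real responses* there is no further restriction. For *binary responses* we require $Y\in\{0,1\}^m$ and take $\nu=g(1-g)$, so the last two conditions in (2.1) are automatic. Results apply to both cases unless stated otherwise.

In a nonlinear model, information depends on the size of the linear predictor. We therefore fix $r\ge0$ and consider coefficients satisfying

$$\big|\,\|\beta\|_\Sigma-r\,\big|\le\omega_n,\qquad\text{where }\ \omega_n^2\log n\to0. \tag{2.2}$$

Let $\eta\sim N(0,r^2\Gamma)$, and put $D=\operatorname{diag}\{g'(\eta_t)\}$ and $A=\operatorname{diag}\{\nu(\eta_t)\}$. Let $\mathcal N$ be the set of joint laws of $(\eta,Y)$ that satisfy (2.1) with $X\beta$ replaced by $\eta$ and $\mathcal F_t$ replaced by $\eta_{\mathcal E_t}$. In the binary case $Y$ must again be binary. The set $\mathcal N$ involves neither $n$ nor $p$.

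A *working pair* $(W,k)$ consists of bounded continuous functions $W:\mathbb R^m\to\mathbb R^{m\times m}$ and $k:\mathbb R^m\to\mathbb R^m$. The entry $W_{lt}$ must depend only on $\eta_{\mathcal E_t}$ and must vanish for $l\notin\mathcal E_t$. The pair defines the unbiased estimating function

$$U(\beta)=\sum_i\big[X_i^Tu_i(\beta)-E\{X^Tk(X\beta)\}\big],\qquad u(\beta)=W(X\beta)\{Y-g(X\beta)\}+k(X\beta). \tag{2.3}$$

The usual GEE has $k=0$ and $W=DA^{-1/2}R^{-1}A^{-1/2}$. The term $k$ can remove variance when $E(\epsilon\mid X)\neq0$. Define

$$a=E\operatorname{tr}(\Gamma WD),\qquad \sigma^2=\sup_{\pi\in\mathcal N}E_\pi\|W\epsilon+k\|_\Gamma^2,\qquad J(W,k)=\frac{a^2}{\sigma^2}.$$

The *selection information* is

$$\mathcal I=\sup\{J(W,k):\ (W,k)\text{ is a working pair with }a>0\}. \tag{2.4}$$

For $\Sigma=I_p$ we use the following rule. Fix a working pair with $a>0$ and a fraction $\vartheta\in(0,1)$. Put $n_1=\lceil\vartheta n\rceil$ and $n_2=n-n_1$. Let $C_0^2$ be a constant exceeding twice the supremum of $E\|Y\|_\Gamma^2$ over the model.

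*Step 1.* Compute $T=n_1^{-1}\sum_{i\le n_1}X_i^TY_i$. Obtain $\hat T$ by setting to zero all coordinates of absolute value at most $2C_0(\log p/n_1)^{1/2}$. Put $\beta^\circ=r\hat T/\|\hat T\|$, with $\beta^\circ=0$ if $\hat T=0$.

*Step 2.* Using the other $n_2$ subjects in (2.3), compute $\hat\beta^{(0)}=\beta^\circ+U(\beta^\circ)/(n_2a)$.

*Step 3.* For $\lambda,\gamma>0$, put $\hat\delta_j=\min\{1,\lambda/|\hat\beta_j^{(0)}|^{1+\gamma}\}$ and select $\hat{\mathcal A}=\{j:\hat\delta_j\ne1\}$.

Step 3 is the selection rule of Ueki (2009) and Li et al. (2013). Step 1 rests on an identity of Brillinger (1982). Thresholding a pilot after correcting it on fresh data follows Ndaoud and Tsybakov (2020).

## 3. Asymptotic properties

Let $\Theta_n\subset\mathbb R^p$ be finite. We call $\Theta_n$ *recoverable in the marginal model* if some estimator satisfies

$$\max_{\beta\in\Theta_n}\ \sup_{P\in\mathcal P(\beta)}P(\hat\beta\ne\beta)\to0.$$

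We call it *Gaussian-recoverable at level $J$* if the maximal error probability can be made to vanish given a single observation $Z\sim N\{\beta,(nJ\Sigma)^{-1}\}$. Randomized rules are allowed, and $J$ does not depend on $n$.

**Theorem 1** (*Equivalence of thresholds*). *Assume (C1) and (C2), with any exogeneity pattern. Suppose that all members of $\Theta_n$ satisfy (2.2) and that $\log|\Theta_n|=o(n/\log n)$.*

(i) *If $\Theta_n$ is Gaussian-recoverable at some level $J<\mathcal I$, then it is recoverable in the marginal model.*

(ii) *If $\Theta_n$ is recoverable in the marginal model, then it is Gaussian-recoverable at every level $J>\mathcal I$.*

There is no condition on $p$ or on the eigenvalues of $\Sigma$. For example, $\Theta_n$ may consist of vectors with entries in $\{0,\pm b\}$ whose supports obey group or hierarchical constraints. Recovery then means selection with correct signs. The next theorem lets the nonzero coefficients vary continuously.

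**Theorem 2** (*Phase transition*). *Assume (C1) and (C2), with any exogeneity pattern and $\Sigma=I_p$. Let $p\to\infty$, $2\le s\le p/2$ and $s\log p=o(n\omega_n^2)$. Fix $J>0$. Let $\mathcal B_n$ contain all $\beta$ that satisfy (2.2) and have at most $s$ nonzero coordinates, each of absolute value at least*

$$b_n=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{nJ}}.$$

(i) *If $J<\mathcal I$, choose a working pair, $\vartheta$ and $J_1$ with $J<J_1<(1-\vartheta)J(W,k)$, and take*

$$\lambda=\{2\log p/(nJ_1)\}^{(1+\gamma)/2}. \tag{3.1}$$

*Then the rule of Section 2 satisfies*

$$\inf_{\beta\in\mathcal B_n}\ \inf_{P\in\mathcal P(\beta)}P\{\hat{\mathcal A}=\operatorname{supp}(\beta)\}\to1.$$

(ii) *If $J>\mathcal I$, the same infimum tends to zero for every selection procedure.*

To evaluate $\mathcal I$, let $\iota=E\{g'(\eta_1)^2/\nu(\eta_1)\}$ be the quasi-likelihood information of one visit, and put $\Omega=A^{-1/2}D\Gamma DA^{-1/2}$. Call the model *homogeneous* if $r=0$, or if $g$ is the identity and $\nu$ is constant.

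**Theorem 3** (*Optimal working matrices*). *Assume (C1) and (C2).*

(i) *For every pattern, $\iota\le\mathcal I\le m\iota$. If $\Gamma=I_m$, then $\mathcal I=m\iota$, and working independence attains it.*

(ii) *Consider the full pattern. For each $\eta$, there is a unique positive definite correlation matrix $R_*$ such that $R_*^{-1}\Omega R_*^{-1}$ is diagonal. With $W=DA^{-1/2}R_*^{-1}A^{-1/2}$,*

$$\mathcal I\ge J(W,0)\ge E\min_R\operatorname{tr}(\Omega R^{-1}), \tag{3.2}$$

*where the minimum over positive definite correlation matrices is attained at $R_*$. Equality holds throughout for real responses.*

(iii) *Consider the concurrent pattern. Let $w$ maximize $\sum_tw_t$ subject to $0\preceq\operatorname{diag}(w)\preceq\Gamma^{-1}$. With $W=\operatorname{diag}(w)DA^{-1}$,*

$$\mathcal I\ge J(W,0)\ge\iota\sum_tw_t. \tag{3.3}$$

*Equality holds throughout for real responses in a homogeneous model.*

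(iv) *Consider the sequential pattern with $\Gamma_{tl}=\rho^{|t-l|}$. Let $W_0$ have ones on the diagonal, $-\rho$ on the superdiagonal and zeros elsewhere. With $W=W_0DA^{-1}$,*

$$\mathcal I\ge J(W,0)\ge\iota\{1+(m-1)(1-\rho^2)\}. \tag{3.4}$$

*Equality holds throughout for real responses in a homogeneous model.*

These thresholds cannot be obtained by inserting worst-case sandwich variances into a union bound. Take the linear model with $\nu=1$, $\Gamma=I_m$ and $\Sigma=I_p$. If $\epsilon_t=\xi\operatorname{sign}(x_{tj})$ for one random sign $\xi$, the $j$th working independence score has variance at least $2m^2/\pi$ per subject. The selection threshold is nevertheless that of independent errors, for which this variance is $m$.

## 4. Issues in practical implementation

### 4.1. Tuning parameter selection

The selected set depends on $(\lambda,\gamma)$ only through $\lambda^{1/(1+\gamma)}$. Formula (3.1) involves neither $s$ nor an estimate of the response correlation. For the working matrices of Theorem 3, one can take $\vartheta$ small and $J_1$ slightly below $1-\vartheta$ times the displayed bound.

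### 4.2. Computing the working matrix

The optimizations behind (3.2) and (3.3) are semidefinite programs whose size depends only on $m$. The first also occurs in the design of differentially private queries (Yuan et al., 2016), and minimizing information over noise correlations goes back to Sato (1978). The second is the program of minimum trace factor analysis (Shapiro, 1982).

If $\Omega^{1/2}$ has constant diagonal, the characterization in Theorem 3(ii) gives

$$R_*=\frac{m\,\Omega^{1/2}}{\operatorname{tr}\Omega^{1/2}},\qquad \min_R\operatorname{tr}(\Omega R^{-1})=\frac{(\operatorname{tr}\Omega^{1/2})^2}{m}. \tag{4.1}$$

In a homogeneous model, the working correlation is then a rescaled square root of the autocorrelation of the covariates.

## 5. Numerical illustrations

The ratio $\mathcal I/\iota$ is the effective number of visits. The values below come from Theorem 3 and involve no simulation.

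**Example 1** (*Continuous responses*). Consider the linear model with constant $\nu$ and exchangeable covariate correlation $\rho\in[0,1)$. Put $q=1+(m-1)\rho$. By symmetry and (4.1),

$$\frac{\mathcal I}{\iota}=\frac mq\quad\text{(concurrent)},\qquad \frac{\mathcal I}{\iota}=\frac{\{\sqrt q+(m-1)\sqrt{1-\rho}\}^2}{m}\quad\text{(full)}.$$

Here $q$ is the design effect of Moulton (1986) for perfectly correlated errors. Under the full pattern, $R_*$ is exchangeable with parameter

$$\alpha_*=\frac{\sqrt q-\sqrt{1-\rho}}{\sqrt q+(m-1)\sqrt{1-\rho}}.$$

**Table 1.** Effective number of visits for $m=5$.

| $\rho$ | Concurrent | Full | $\alpha_*$ |
|---|---|---|---|
| 0 | 5.00 | 5.00 | 0 |
| 0.3 | 2.27 | 4.67 | 0.13 |
| 0.5 | 1.67 | 4.16 | 0.22 |
| 0.7 | 1.32 | 3.43 | 0.34 |

For $\rho>0$, the concurrent value stays below $1/\rho$, whereas the full value grows like $(1-\rho)m$. The cost of assuming only (1.1) can therefore be a factor of order $m$ in the number of subjects.

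**Example 2** (*Binary responses*). Table 1 also holds for binary responses with $r=0$. The upper bounds in the proof of Theorem 3 use only the second moments of the errors. In Example 1 the required error correlations are exchangeable, with parameter $1$ or $\alpha_*$. Binary vectors with equal means attain every exchangeable correlation in $[0,1]$, by mixing independent and identical coordinates.

**Example 3** (*Feedback*). For two visits in the linear model with constant $\nu$ and $\rho\ge0$, the concurrent, sequential and full patterns give $2/(1+\rho)$, $2-\rho^2$ and $1+\sqrt{1-\rho^2}$ effective visits. At $\rho=0.7$ these are $1.18$, $1.51$ and $1.71$.

## 6. Concluding remarks

Under (C1) and (C2), one number measures the value of a subject in all the selection problems considered here. Estimating functions of the form (2.3) approach it, and no other method improves on it uniformly over the model. It is a worst-case quantity, so an estimated working correlation may do better at a particular law.

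The rule used to prove Theorem 1 searches over $\Theta_n$. We give a computationally simple rule, and allow continuously varying coefficients, only for $\Sigma=I_p$. Non-Gaussian covariates, unknown $\Sigma$, unequal cluster sizes and the log link are not covered.

## Appendix. Proof of the theorems

Replacing $X$ by $X\Sigma^{-1/2}$ and $\beta$ by $\Sigma^{1/2}\beta$, we assume $\Sigma=I_p$. Then $Xv\sim N(0,\|v\|^2\Gamma)$, and orthogonal directions $v$ give independent vectors. Uniform statements are proved along arbitrary sequences of parameters and laws.

The letter $G$ denotes a standard normal vector in $\mathbb R^p$. A vector is $O_P(1)$ if its Euclidean norm is. Given $\beta^\circ$ with $\|\beta^\circ\|=r$, put $e=\beta^\circ/r$, with $e=0$ if $r=0$, and write $v_\perp=v-ee^Tv$.

We use three published results.

**(F1)** A law with relative entropy $H$ with respect to a standard normal law can be coupled to it with mean squared Euclidean distance at most $2H$ (Talagrand, 1996). Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

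**(F2)** Suppose a function is continuous and convex in one argument, on a compact convex set, and continuous and concave in the other, on a convex set. Then the minimum over the first argument and the supremum over the second commute (Sion, 1958).

**(F3)** For identifying one of finitely many laws, a minimax rule exists and is Bayes for a least favorable prior (Ferguson, 1967, Chapter 2).

Suppose the laws in (F3) are mutually absolutely continuous, with densities $L_\beta$, and some rule has maximal error $\alpha<1$. The minimax rule then selects every $\beta$ with positive probability. Hence the prior weights $q_\beta$ are positive, and

$$P_\beta(q_\beta L_\beta\ge q_{\beta'}L_{\beta'}\text{ for all }\beta')\ge1-\alpha\quad\text{for every }\beta. \tag{A.1}$$

**Lemma 1.** *Let $(X_i,u_i)$ be independent copies of $(X,u)$, where $u\in\mathbb R^m$ may depend arbitrarily on $X$. Suppose that $E\|u\|^3=O(1)$ and $\limsup E\|u\|_\Gamma^2<\sigma_1^2$. Put*

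$$S=n^{-1/2}\sum_{i=1}^n(X_i^Tu_i-EX^Tu).$$

*If $\mathcal C_n\subset\mathbb R^p$ are convex Borel sets with $P(G\in\mathcal C_n)\to1$, then $P(S+z_n\in\sigma_1\mathcal C_n)\to1$ for all random vectors $z_n=O_P(1)$. The dimension $p$ is unrestricted.*

**Proof.** Absorbing $\Gamma^{1/2}$ into $u$, assume $\Gamma=I_m$. If $x\notin\mathcal C_n$, a separating hyperplane gives $P(G\in\mathcal C_n)\le P(G_1\le\|x\|)$. Thus $\mathcal C_n$ contains a centered ball whose radius tends to infinity.

Fix $\theta>0$ and put $\tilde u=u+\theta\xi$, where $\xi\sim N(0,I_m)$ is independent of $(X,u)$. Let $\phi$ be the density of $\tilde u$. Its conditional density given $X$ is at most $c_\theta=(2\pi\theta^2)^{-m/2}$. By Bayes' formula, the law of $X$ given $\tilde u=w$ has relative entropy at most $\log\{c_\theta/\phi(w)\}$ with respect to the law of $X$.

Apply (F1) conditionally on $\tilde u$. This gives a standard Gaussian matrix $X'$, independent of $\tilde u$, with

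$$E\|(X-X')^T\tilde u\|^2\le2\int\|w\|^2\phi(w)\log\frac{c_\theta}{\phi(w)}\,dw\le2E\|\tilde u\|^3+2c_\theta\int\|w\|^2e^{-\|w\|}\,dw=O(1).$$

The second inequality applies $\log x\le x$ at $x=c_\theta e^{-\|w\|}/\phi(w)$.

Make this coupling independently for each subject. Since $EX^Tu=E(X-X')^T\tilde u$,

$$S=n^{-1/2}\sum_iX_i'^T\tilde u_i-\theta n^{-1/2}\sum_iX_i^T\xi_i+O_P(1)=s'G'+s''G''+O_P(1).$$

Each of $G'$ and $G''$ is standard normal, and

$$s'^2=n^{-1}\sum_i\|\tilde u_i\|^2=E\|u\|^2+m\theta^2+o_P(1),\qquad s''^2=m\theta^2+o_P(1).$$

With probability tending to one, $G'$ and $G''$ lie in $\mathcal C_n$, and the remainder plus $z_n$ lies in $\theta\mathcal C_n$. By convexity, $S+z_n\in(s'+s''+\theta)\mathcal C_n$. Taking $\theta$ small proves the lemma. □

**Lemma 2.** *Fix a working pair. Let $\|\beta^\circ\|=r$, $\|\beta-\beta^\circ\|\to0$ and $P\in\mathcal P(\beta)$. Then $u=u(\beta^\circ)$ satisfies $E\|u\|^3=O(1)$ and $\limsup E\|u\|_\Gamma^2\le\sigma^2$. Each summand of $U(\beta^\circ)$ has mean*

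$$\Psi(\beta):=EX^TW(X\beta^\circ)\{g(X\beta)-g(X\beta^\circ)\}=\{a+o(1)\}\beta_\perp+o(1)e. \tag{A.2}$$

*Moreover, $\|\nabla\Psi(\beta')-H_0\|\le C\|\beta'-\beta^\circ\|$ for all $\beta'$, where*

$$H_0=a(I_p-ee^T)+a_1ee^T,\qquad a_1=r^{-2}E(\eta^TWD\eta).$$

*The term containing $a_1$ is absent if $r=0$.*

**Proof.** The third moment is bounded because $W$ and $k$ are bounded and $g$ is Lipschitz. The laws of $(X\beta,Y)$ are tight. The first two conditions in (2.1), tested against nonnegative bounded continuous functions of $(X\beta)_{\mathcal E_t}$, pass to weak limits by uniform integrability. The third passes by Fatou's lemma. So every limit point lies in $\mathcal N$. Since $X\beta^\circ-X\beta\to0$ in probability, continuity and uniform integrability give the bound on $E\|u\|_\Gamma^2$.

The vector $x_lW_{lt}(X\beta^\circ)$ is $\mathcal F_t$-measurable, so the mean is $\Psi(\beta)$. For $v\perp e$, Gaussian integration by parts conditional on $Xe$ gives

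$$v^T\Psi(\beta)=(v^T\beta)\,E\operatorname{tr}\{\Gamma W(X\beta^\circ)D(X\beta)\}.$$

The expectation tends to $a$, and $e^T\Psi(\beta)=O(\|\beta-\beta^\circ\|)$. This proves (A.2).

Finally, $\nabla\Psi(\beta')=EX^TW(X\beta^\circ)D(X\beta')X$. At $\beta^\circ$ this equals $H_0$, by independence of orthogonal directions. The Lipschitz bound follows from the boundedness of $g''$ and Hölder's inequality. □

**Lemma 3.** *For every $\kappa>0$ there are constants $\mathcal I_0\in(0,\mathcal I+\kappa)$ and $\mathcal I_1>0$ with the following property. Let $\|\beta^\circ\|=r$, and let $\Theta^\circ$ satisfy*

$$\log|\Theta^\circ|=o(n),\qquad \max_{\beta\in\Theta^\circ}\|\beta-\beta^\circ\|^2=o(1/\log n).$$

*Put $F=\mathcal I_0(I_p-ee^T)+\mathcal I_1ee^T$ and $H=(1+\kappa)F$. There are mutually absolutely continuous laws $Q_\beta$ of $(X,Y)$ and an auxiliary label such that, uniformly in $\beta\in\Theta^\circ$:*

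(a) *The law of $(X,Y)$ under $Q_\beta$ is within total variation distance $o(1/n)$ of a member of $\mathcal P(\beta)$.*

(b) *Under $Q_\beta^n$ there is a random vector $S$ such that, with probability tending to one,*

$$\log\frac{dQ_{\beta+v}^n}{dQ_\beta^n}>\sqrt n\,v^TS-\frac n2v^THv\quad\text{for all }v\ne0\text{ with }\beta+v\in\Theta^\circ.$$

(c) *$S=\hat\sigma G+O_P(1)$, where $\hat\sigma^2\to\mathcal I_0$ in probability. Also, $\liminf_n\inf_{\|v\|=1}P(v^TS>x)>0$ for every fixed $x$.*

**Proof.** *Step 1: a least favorable law and score.* By Theorem 3(i), whose proof does not use this lemma, $0<\mathcal I<\infty$. Rescaling the working pair shows that

$$\mathcal I=\sup_{W,k}\ \inf_{\pi\in\mathcal N}\big\{2E\operatorname{tr}(\Gamma WD)-E_\pi\|W\epsilon+k\|_\Gamma^2\big\}.$$

The set $\mathcal N$ is convex. By the argument in Lemma 2, it is weakly compact and the expression in braces is continuous in $\pi$. By (F2), there is $\pi^*\in\mathcal N$ at which that expression is at most $\mathcal I$ for every pair.

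Consequently, $W\epsilon+k\mapsto E\operatorname{tr}(\Gamma WD)$ is a well-defined linear functional of norm at most $\sqrt{\mathcal I}$ for the norm $(E_{\pi^*}\|\cdot\|_\Gamma^2)^{1/2}$. Let $h^*(\eta,Y)$ represent it. Then $E_{\pi^*}\|h^*\|_\Gamma^2\le\mathcal I$. Varying $k$ and the entries of $W$ shows that $h=h^*$ satisfies

$$E(h\mid\eta)=0,\qquad E\{\epsilon_t(\Gamma h)_l\mid\eta_{\mathcal E_t}\}=\Gamma_{lt}\,g'(\eta_t)\quad(l\in\mathcal E_t). \tag{A.3}$$

For large $L$, let $B=\{\|h^*\|\le L,\ \|\eta\|\le L\}$ and put

$$h=h^*1_B-E_{\pi^*}(h^*1_B\mid\eta),\qquad \bar h_t=E_{\pi^*}(\epsilon_th\mid\eta_{\mathcal E_t}).$$

Then $h$ is bounded and tends to $h^*$ in $L_2$ as $L\to\infty$. The function $\bar h_t$ is bounded and vanishes for $|\eta_t|>L$.

*Step 2: the submodel.* Let $\pi^0\in\mathcal N$ have conditionally independent, conditionally centered errors given $\eta$, with variances $v_t$. For binary responses, $v_t=\nu(\eta_t)$. For real responses, take symmetric errors in $\{-1,0,1\}$ with $v_t=\nu(\eta_t)/(2K)$.

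Let $P_t$ be the matrix with $E(\xi\mid\xi_{\mathcal E_t})=P_t\xi$ for $\xi\sim N(0,\Gamma)$. Write

$$\eta=X\beta^\circ,\qquad \epsilon^\circ=Y-g(\eta),\qquad \zeta=X(\beta-\beta^\circ),\qquad \zeta'=X(\beta-\beta^\circ)_\perp,$$

$$f_t=g(\eta_t+\zeta_t)-g(\eta_t)-\bar h_t^TP_t\zeta'.$$

For small $\theta>0$, consider the signed kernel

$$\{1-\theta+h^T\zeta'\}\,\pi^*(dY\mid\eta)+\Big\{\theta+\sum_t\epsilon_t^\circ f_t/v_t\Big\}\,\pi^0(dY\mid\eta). \tag{A.4}$$

The label records which component is used. The kernel has total mass one, and it gives $\epsilon_t^\circ$ the mean

$$(1-\theta)E_{\pi^*}(\epsilon_t\mid\eta)+E_{\pi^*}(\epsilon_th\mid\eta)^T\zeta'+f_t.$$

Given $\mathcal F_t$, the vectors $\eta$ and $\zeta'$ are independent, and their conditional laws depend only on their own $\mathcal E_t$-coordinates. The conditional expectation of the last display is therefore $g(x_t^T\beta)-g(\eta_t)$. Thus (A.4) satisfies the mean restriction exactly.

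Let $\chi$ be smooth with bounded derivatives, $|\chi|\le c$, and $\chi(x)=x$ for $|x|\le c/2$. Define $Q_\beta$ by applying $\chi$ to each coordinate of $\zeta$ and $\zeta'$ in (A.4), including inside $f_t$. By (C2), $dQ_\beta/dQ_{\beta^\circ}$ lies within $Cc$ of one, where $C$ depends on $\theta$ and $L$ but not on $c\le1$. For small fixed $c$, $Q_\beta$ is a probability law. Its log density has uniformly bounded derivatives of orders one to three in $(\zeta,\zeta')$.

At $\beta^\circ$, the score in a direction $v\perp e$ is linear in $Xv$, which is independent of $\eta$, $Y$ and the label. The Fisher information is thus of the form $F$, with

$$\mathcal I_0=\frac{E_{\pi^*}\|h\|_\Gamma^2}{1-\theta}+\frac1\theta\sum_tE\frac{\{g'(\eta_t)\xi_t-\bar h_t^TP_t\xi\}^2}{v_t},\qquad \mathcal I_1=\frac1{\theta r^2}\sum_tE\frac{g'(\eta_t)^2\eta_t^2}{v_t}.$$

Here $\xi\sim N(0,\Gamma)$ is independent of $\eta$. If $r=0$, set $\mathcal I_1=1$.

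By (A.3), the expression in braces would vanish if $h$ were $h^*$. The conditional Cauchy–Schwarz inequality therefore bounds the second term of $\mathcal I_0$ by $2Km\the^{}ta^{-1}E_{\pi^*}\|h-h^*\|_\Gamma^2$. Choosing $\theta$ small and then $L$ large gives $0<\mathcal I_0<\mathcal I+\kappa$. We choose $c$ last.

*Step 3: proof of (a).* The truncation is active with probability $O(n^{-d})$ for every $d$. By Hölder's inequality, $\bar\epsilon_t=E_{Q_\beta}(\epsilon_t\mid\mathcal F_t)$ has $L_2$ norm $O(n^{-d})$ for every $d$, where $\epsilon=Y-g(X\beta)$.

Suppose first that the responses are real. Under $Q_{\beta^\circ}$,

$$E(\epsilon_t^{\circ2}\mid\mathcal F_t)\le(1-\theta/2)\nu(\eta_t),\qquad E\|\epsilon^\circ\|^3\le(1-\theta)K_1+\theta m^{3/2}<K_1.$$

On the $\mathcal F_t$-measurable event $\{|\zeta_t|\le c\}$, condition (C2) gives $|\epsilon_t-\epsilon_t^\circ|\le Cc\,\nu(\eta_t)$ and $\nu(x_t^T\beta)\ge e^{-Kc}\nu(\eta_t)$. Hence, for small $c$, the variance restriction holds under $Q_\beta$ on this event. The third moment is also bounded by a constant smaller than $K_1$ for large $n$. Off the event, reset $\epsilon_t$ and $\bar\epsilon_t$ to zero.

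For either type of response, now replace $\epsilon_t$ by $-z_t\operatorname{sign}(\bar\epsilon_t)$ with conditional probability $|\bar\epsilon_t|/(|\bar\epsilon_t|+z_t)$. In the real case, take $z_t=\nu(x_t^T\beta)^{1/2}$. In the binary case, take $z_t=g(x_t^T\beta)$ if $\bar\epsilon_t>0$, and $z_t=1-g(x_t^T\beta)$ otherwise, so that the response remains binary.

This restores the mean exactly, preserves the variance restriction, and increases the third moment by at most $o(1)$. Since $Ez_t^{-2}=O(1)$ by (C2), the probability of any change is $o(1/n)$. This proves (a).

*Step 4: proof of (b) and (c).* Let $\ell_i(\beta)$ be the log density of subject $i$, and put $S=n^{-1/2}\sum_i\nabla\ell_i(\beta)$. The remainders

$$\ell_i(\beta+v)-\ell_i(\beta)-v^T\nabla\ell_i(\beta)$$

are bounded by $C(\|X_iv\|^2+\|X_iv_\perp\|^2)$, so they are subexponential with norm $O(\|v\|^2)$. Their mean is $-v^TFv/2+o(\|v\|^2)$. This follows from the bounded third derivatives, the bound $|dQ_\beta/dQ_{\beta^\circ}-1|\le C(\|\zeta\|+\|\zeta'\|)$, and the information identity at $\beta^\circ$. The eigenvalues of $F$ are bounded below, so Bernstein's inequality and a union bound over $e^{o(n)}$ vectors prove (b).

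Let $\Pi$ project onto the span of $\beta$ and $\beta^\circ$. Then

$$(I_p-\Pi)\nabla\ell_i(\beta)=(I_p-\Pi)X_i^T\tilde h_i,$$

where $\tilde h_i$ is a bounded function of $X_i\Pi$, $Y_i$ and the label. These are jointly independent of $X_i(I_p-\Pi)$, and $E\|\tilde h_i\|_\Gamma^2\to\mathcal I_0$. Thus $(I_p-\Pi)S=\hat\sigma(I_p-\Pi)G$, with $\hat\sigma^2=n^{-1}\sum_i\|\tilde h_i\|_\Gamma^2$.

The score is centered and $\Pi$ has rank at most two, so $\Pi S=O_P(1)$. Finally, for unit $v$, the variable $v^T\nabla\ell_i(\beta)$ has variance $v^TFv+o(1)$ and bounded third moment. The Berry–Esseen theorem completes (c). □

**Proof of Theorem 1.** For positive weights $q_\beta$ on a finite family and a positive definite matrix $M$, define the convex sets

$$\mathcal C_\beta(M)=\Big\{x:\ \sqrt n\,v^Tx<\frac n2v^TMv+\log\frac{q_\beta}{q_{\beta+v}}\ \text{ for all }v\ne0\text{ with }\beta+v\text{ in the family}\Big\}.$$

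(i) Apply (A.1) to the Gaussian experiment, where ties have probability zero. There are weights such that $\mathcal C_\beta=\mathcal C_\beta(JI_p)$ satisfies $\min_\beta P(\sqrt JG\in\mathcal C_\beta)\to1$.

Choose a working pair with $a>0$ and $a^2/\sigma^2>J$. If $r>0$, we may assume $a_1\ne0$, by adding a small multiple of $I_m$ to $W$. Choose $\vartheta>0$ and $\sigma_1>\sigma$ with

$$(1+\vartheta)\sigma_1\sqrt{J/(1-\vartheta)}<a.$$

Split the sample as in Section 2. Gaussian integration by parts gives $ET=c_\beta\beta$, where $c_\beta=mEg'(x_1^T\beta)\to c_0=mEg'(\eta_1)>0$. Let $\tilde\beta$ be a point of $\Theta_n$ nearest to $T/c_0$. Then

$$\|\tilde\beta-\beta\|\le2\max_v|v^T(T/c_0-\beta)|,$$

where $v$ ranges over the normalized differences between $\beta$ and the other members of $\Theta_n$. Apply Lemma 1 with $u=Y$ to the set

$$\{x:\max_v|v^Tx|\le(n\log(2|\Theta_n|))^{1/4}\}.$$

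It shows that $\|\tilde\beta-\beta\|=o_P(1)$. Rescale $\tilde\beta$ to a vector $\beta^\circ$ of length $r$. There is a deterministic sequence $\varrho_n\to0$ such that $\|\beta^\circ-\beta\|\le\varrho_n$ with probability tending to one, uniformly. Condition on such a value of $\beta^\circ$.

Using the second subsample, put

$$\Phi(\beta')=H_0^{-1}\{U(\beta^\circ)/n_2-\Psi(\beta')\}.$$

Accept a vector $\beta'\in\Theta_n$ within distance $\varrho_n$ of $\beta^\circ$ if $(1+\vartheta)J\sqrt n\,\Phi(\beta')\in\mathcal C_{\beta'}$.

At the true value, $\sqrt{n_2}\,\Phi(\beta)=S/a+O_P(1)$, with $S$ the sum of Lemma 1 for $u=u(\beta^\circ)$. Indeed, $H_0^{-1}$ differs from $I_p/a$ only in direction $e$, and $e^TS$ has bounded variance. By Lemmas 1 and 2 and the choice of $\vartheta$, the true value is accepted with probability tending to one.

If $\beta'$ and $\beta'+v$ were both accepted, with $v\ne0$, adding their defining inequalities would give

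$$(1+\vartheta)\,v^T\{\Phi(\beta')-\Phi(\beta'+v)\}<\|v\|^2.$$

By Lemma 2, the left side is $(1+\vartheta)\{1+O(\varrho_n)\}\|v\|^2$, a contradiction for large $n$. So the accepted vector is unique, which proves (i).

(ii) Choose $\kappa$ with $(1+\kappa)^4(\mathcal I+\kappa)<J$, and put $J_2=(1+\kappa)^4\mathcal I_0$. Choose $\varrho_n=o\{(\log n)^{-1/2}\}$ such that

$$\omega_n+\{\log(2|\Theta_n|)/n\}^{1/2}=o(\varrho_n).$$

For any sequence $\beta^\circ$ of length $r$, let $\Theta^\circ=\{\beta\in\Theta_n:\|\beta-\beta^\circ\|\le\varrho_n\}$. By Lemma 3(a), $\Theta^\circ$ is recoverable under the laws $Q_\beta^n$. By (A.1) and Lemma 3(b), there are weights on $\Theta^\circ$ such that

$$\min_\beta Q_\beta^n\{S\in\mathcal C_\beta(H)\}\to1.$$

The last assertion of Lemma 3(c) forces the half-spaces defining $\mathcal C_\beta(H)$ to contain a centered ball whose radius tends to infinity, uniformly.

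Let $Z=\beta+G/\sqrt{nJ_2}$, with $G$ from Lemma 3(c). Then

$$\sqrt n\,H(Z-\beta)=\frac{\sqrt{\mathcal I_0}}{1+\kappa}\,G+O_P(1)=\hat\theta S+O_P(1),\qquad \hat\theta\to\frac1{1+\kappa}$$

in probability. By convexity, this vector belongs to $\mathcal C_\beta(H)$ with probability tending to one. That event says precisely that $\beta$ is the unique minimizer of

$$\frac n2\|Z-\beta'\|_H^2-\log q_{\beta'}$$

over $\Theta^\circ$. Hence $\Theta^\circ$ is Gaussian-recoverable at level $J_2$, uniformly in $\beta^\circ$.

By adding and subtracting Gaussian noise, split an observation at level $J$ into independent observations at levels $J-J_2$ and $J_2$. The member of $\Theta_n$ nearest to the first is within $O_P[\{\log(2|\Theta_n|)/n\}^{1/2}]$ of $\beta$. Rescaling it to length $r$ gives a $\beta^\circ$ with $\beta\in\Theta^\circ$ with probability tending to one. The second observation then recovers $\beta$. □

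**Proof of Theorem 2.** Write $\tau_n=\sqrt{2\log p}+\sqrt{2\log s}$.

(i) The cube of half-width $\sqrt{2\log p}$ has Gaussian probability tending to one. By Lemma 1, with probability tending to one,

$$\|T-c_\beta\beta\|_\infty\le t_n:=C_0(\log p/n_1)^{1/2}.$$

On this event, $|\hat T_j|\le2c_\beta|\beta_j|$ for every $j$, and $\|\hat T-c_\beta\beta\|\le3t_n\sqrt s\to0$. Consequently, for large $n$,

$$\|\beta^\circ\|=r,\qquad \|\beta^\circ-\beta\|\to0,\qquad |\beta_j^\circ|\le3|\beta_j|\quad\text{for all }j.$$

These statements are immediate when $r=0$. Condition on such a value of $\beta^\circ$.

Since $\beta_\perp=\beta-\{1+o(1)\}\beta^\circ$, equation (A.2) shows that $\hat\beta^{(0)}$ has mean $\{1+o(1)\}\beta+o(1)\beta^\circ$. Its $j$th coordinate therefore has mean $\{1+o(1)\}\beta_j$, uniformly in $j$. In particular, inactive coordinates have mean zero.

Apply Lemmas 1 and 2 to the box with half-width $\sqrt{2\log p}$ off the support and $\sqrt{2\log s}+(\log p)^{1/4}$ on it. With probability tending to one, $\sqrt{nJ_1}\,(\hat\beta^{(0)}-E\hat\beta^{(0)})$ lies in this box.

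The inactive coordinates are then at most $\sqrt{2\log p/(nJ_1)}=\lambda^{1/(1+\gamma)}$ in absolute value. The absolute values of the active coordinates exceed this threshold by at least

$$\frac{\tau_n}{\sqrt n}\{J^{-1/2}-J_1^{-1/2}-o(1)\}>0.$$

This proves (i).

(ii) Choose $\kappa$ with $(1+\kappa)^2(\mathcal I+\kappa)<J$. Let $\beta^\circ=(r,0,\ldots,0)^T$. Let $\Theta^\circ$ consist of the vectors obtained by setting $s-1$ of the remaining coordinates equal to $b_n$. Since $sb_n^2=o(\omega_n^2)$, we have $\Theta^\circ\subset\mathcal B_n$ for large $n$, and Lemma 3 applies. Distinct members have distinct supports.

Under the uniform prior on $\Theta^\circ$ and the laws $Q_\beta^n$, maximum likelihood maximizes the probability of correct selection. Among coordinates other than the first, choose an active $j$ minimizing $G_j$ and an inactive $l$ maximizing $G_l$. By Lemma 3(c) and the behavior of Gaussian maxima,

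$$S_l-S_j=\sqrt{\mathcal I_0}\,\tau_n\{1+o_P(1)\}.$$

Move the coefficient $b_n$ from position $j$ to position $l$. By Lemma 3(b), with probability tending to one the log likelihood increases by at least

$$\sqrt n\,b_n(S_l-S_j)-(1+\kappa)n\mathcal I_0b_n^2=\tau_n^2\Big\{\sqrt{\mathcal I_0/J}-(1+\kappa)\mathcal I_0/J+o_P(1)\Big\}>0.$$

The Bayes probability of correct selection therefore tends to zero. Lemma 3(a) transfers this conclusion to the marginal model. □

**Proof of Theorem 3.** Suppose that a law in $\mathcal N$ and a random vector $h$ satisfy (A.3). For every working pair, $a=Eh^T\Gamma(W\epsilon+k)$, so the Cauchy–Schwarz inequality gives

$$\mathcal I\le E\|h\|_\Gamma^2. \tag{A.5}$$

(i) Take errors that, given $\eta$, are independent and centered with variances $\nu(\eta_t)$, Gaussian in the real case. Then $h=DA^{-1}\epsilon$ satisfies (A.3), and (A.5) gives $\mathcal I\le m\iota$.

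Now let $0\preceq\operatorname{diag}(w)\preceq\Gamma^{-1}$, so that $\operatorname{diag}(w)\Gamma\operatorname{diag}(w)\preceq\operatorname{diag}(w)$. The matrix $W=\operatorname{diag}(w)DA^{-1}$ is admissible for every pattern, and

$$a=\iota\sum_tw_t,\qquad \sigma^2\le\iota\sum_tw_t. \tag{A.6}$$

Take $w=(1,0,\ldots,0)$ in general, and $w=(1,\ldots,1)$ when $\Gamma=I_m$.

(ii) The function $R\mapsto\operatorname{tr}(\Omega R^{-1})$ is strictly convex and diverges as $R$ becomes singular. It has a unique minimizer $R_*$ among positive definite correlation matrices, and $R_*$ depends continuously on $\eta$. The first-order condition, which is necessary and sufficient, says that $\Lambda=R_*^{-1}\Omega R_*^{-1}$ is diagonal. Hence

$$\operatorname{tr}\Lambda=\operatorname{tr}(\Lambda R_*)=\operatorname{tr}(\Omega R_*^{-1}).$$

For the stated $W$, we have $W^T\Gamma W=A^{-1/2}\Lambda A^{-1/2}$. Also $\Lambda_{tt}\le(R_*\Lambda R_*)_{tt}=\Omega_{tt}$, so $W$ is bounded by (C2). It follows that $a=E\operatorname{tr}\Lambda$ and $\sigma^2\le E\operatorname{tr}\Lambda$, which proves (3.2).

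For real responses, take conditionally centered Gaussian errors with covariance $A^{1/2}R_*A^{1/2}$, and $h=W\epsilon$. Then $E(h\epsilon^T\mid\eta)=D$, so (A.3) holds. Inequality (A.5) gives equality in (3.2).

(iii) Inequality (3.3) follows from (A.6). The program defining $w$ is strictly feasible. By semidefinite duality, there is a matrix $C\succeq0$ with $C_{tt}\ge1$ and $\operatorname{tr}(\Gamma^{-1}C)=\sum_tw_t$.

In a homogeneous model, $g'(\eta_t)$ and $\nu(\eta_t)$ are constants. Let $\xi\sim N(0,C)$ be independent of $\eta$, and put

$$\epsilon_t=\sqrt\nu\,\xi_t/C_{tt},\qquad h=\sqrt\iota\,\Gamma^{-1}\xi.$$

This law lies in $\mathcal N$, (A.3) holds for the concurrent pattern, and $E\|h\|_\Gamma^2=\iota\sum_tw_t$. Now apply (A.5).

(iv) For $\xi\sim N(0,\Gamma)$, the vector $z=W_0^T\xi$ consists of the innovations of $\xi$. Thus $W_0^T\Gamma W_0$ is diagonal with entries $1,1-\rho^2,\ldots,1-\rho^2$, and $\Gamma W_0$ has the same diagonal. So $a$ equals the right side of (3.4) and $\sigma^2\le a$, which proves (3.4).

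Since $\xi_t=\sum_{j\le t}\rho^{t-j}z_j$, and later innovations are uncorrelated with $\xi_1,\ldots,\xi_t$, we have $(\Gamma W_0\Gamma)_{lt}=\Gamma_{lt}$ for $l\le t$. In a homogeneous model, take $\epsilon\sim N(0,\nu\Gamma)$ independent of $\eta$, and $h=W\epsilon$. Then (A.3) holds for the sequential pattern and $E\|h\|_\Gamma^2=a$. Inequality (A.5) gives equality. □

## References

Belloni, A., Chernozhukov, V., Hansen, C., Kozbur, D., 2016. Inference in high-dimensional panel models with an application to gun control. J. Bus. Econom. Statist. 34, 590–605.

Brillinger, D.R., 1982. A generalized linear model with "Gaussian" regressor variables. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp. 97–114.

Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B., 2018. Variable selection with Hamming loss. Ann. Statist. 46, 1837–1875.

Chamberlain, G., 1987. Asymptotic efficiency in estimation with conditional moment restrictions. J. Econometrics 34, 305–334.

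Fang, E.X., Ning, Y., Li, R., 2020. Test of significance for high-dimensional longitudinal data. Ann. Statist. 48, 2622–2645.

Ferguson, T.S., 1967. Mathematical Statistics: A Decision Theoretic Approach. Academic Press, New York.

Fu, W.J., 2003. Penalized estimating equations. Biometrics 59, 126–132.

Gao, Z., Stoev, S., 2020. Fundamental limits of exact support recovery in high dimensions. Bernoulli 26, 2605–2638.

Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101.

Ji, P., Jin, J., 2012. UPS delivers optimal phase diagram in high-dimensional variable selection. Ann. Statist. 40, 73–103.

Lai, T.L., Small, D., 2007. Marginal regression analysis of longitudinal data with time-dependent covariates: a generalized method-of-moments approach. J. R. Stat. Soc. Ser. B 69, 79–99.

Li, G., Lian, H., Feng, S., Zhu, L., 2013. Automatic variable selection for longitudinal generalized linear models. Comput. Statist. Data Anal. 61, 174–186.

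Liang, K.-Y., Zeger, S.L., 1986. Longitudinal data analysis using generalized linear models. Biometrika 73, 13–22.

Moulton, B.R., 1986. Random group effects and the precision of regression estimates. J. Econometrics 32, 385–397.

Ndaoud, M., Tsybakov, A.B., 2020. Optimal variable selection and adaptive noisy compressed sensing. IEEE Trans. Inform. Theory 66, 2517–2532.

Pepe, M.S., Anderson, G.L., 1994. A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. Comm. Statist. Simulation Comput. 23, 939–951.

Sato, H., 1978. An outer bound to the capacity region of broadcast channels. IEEE Trans. Inform. Theory 24, 374–377.

Shapiro, A., 1982. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. Psychometrika 47, 187–199.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

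Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 587–600.

Ueki, M., 2009. A note on automatic variable selection using smooth-threshold estimating equations. Biometrika 96, 1005–1011.

Villani, C., 2009. Optimal Transport: Old and New. Springer, Berlin.

Wang, L., Zhou, J., Qu, A., 2012. Penalized generalized estimating equations for high-dimensional longitudinal data analysis. Biometrics 68, 353–360.

Xia, L., Shojaie, A., 2022. Statistical inference for high-dimensional generalized estimating equations. arXiv:2207.11686.

Yuan, G., Yang, Y., Zhang, Z., Hao, Z., 2016. Convex optimization for linear query processing under approximate differential privacy. In: Proceedings of the 22nd ACM SIGKDD International Conference on Knowledge Discovery and Data Mining.
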